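\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\Prob}[1]{\mathbf{P}\left[ #1 \right]}
\newcommand{\Exp}[1]{\mathbf{E}\left[ #1 \right]}
\newcommand{\Var}[1]{\mathbf{Var}\left[ #1 \right]}
\newcommand{\Cov}[2]{\mathbf{Cov}\left[ #1, #2 \right]}
\newcommand{\Indic}[1]{\mathbf{1}\{ #1 \}}
\DeclareMathOperator{\BT}{BT}

\title{Just Ask the Pivot! A Short Proof of the \\ Displacement Bounds for Noisy Quicksort}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the ranking that Quicksort returns when its comparisons are noisy.
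Maystre and Grossglauser proved that, under a Bradley--Terry model whose parameters form a Poisson process of rate $\lambda$, the $n$ items are displaced by $O(\lambda^2 n)$ positions in total and by $O(\lambda \log n)$ positions each, with high probability.
How much does one need to know about Quicksort to prove this?
We show that one fact is enough: the order of any two items is settled by a single pivot.
The theorem then follows from a count of inversions, a union bound and Chebyshev's inequality.
The proof is self-contained, takes about a page, and holds for every choice of pivots.
A few more lines reduce the factor $\lambda^2$ to $\lambda \log \lambda$ for large $\lambda$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}

Sorting is an economical way to rank items from pairwise comparisons, because the order of most pairs is inferred and never observed.
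For the same reason, one wrong outcome can misplace many items.
\citet{maystre2017just} showed that, under Bradley--Terry noise, Quicksort keeps this damage small.
If the items' parameters come from a Poisson process of rate $\lambda$, their main theorem bounds the total displacement of the output by $O(\lambda^2 n)$ and the displacement of every item by $O(\lambda \log n)$, with high probability.

Their proof, the only earlier one that we know of, treats the two bounds by different methods.
For the total displacement, it derives a recursive inequality by following the ranking while the errors of a partition step are inserted in a prescribed order.
It then estimates the covariance of two overlapping comparisons and sums a fourfold series.
For the maximum displacement, it combines a Chernoff bound for the Gamma distribution with a theorem of \citet{ailon2008reconciling} on the pairwise marginals of Quicksort's output.
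In this paper, we give a proof that needs none of these ingredients.

First, we attach to each item a \emph{radius}, the length of the longest erroneous comparison that involves it.
If two items come out in the wrong order, a look at the pivot that separated them shows that their ranks differ by at most the sum of their radii.
Hence the sum of the radii controls the total displacement, and the largest radius controls the maximum displacement.
The algorithm plays no further role.

Second, we bound the radii.
By a union bound, all of them are at most logarithmic in $n$, which is the claim on the maximum.
It also means that we may ignore long comparisons.
The radii of distant items then become independent, so that the crudest variance bound gives the claim on the total.

\subsection{Preliminaries and Notation}

We keep the conventions of \citet{maystre2017just}.
The items are $[n] = \{1, \ldots, n\}$, with $n \ge 2$, and each is named after its true rank.
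We write $i \prec j$ if $j$ wins the comparison with $i$, and $i \preceq j$ if $i \prec j$ or $i = j$.
A pair $\{i, j\}$ has \emph{length} $|i - j|$, and it is an \emph{error} if its smaller item wins.
In the model $\BT(\bm{\theta})$ of \citet{bradley1952rank}, with parameters $\theta_1 < \cdots < \theta_n$, outcomes are independent and $\{i, j\}$ is an error with probability $1 / (1 + e^{|\theta_i - \theta_j|})$.

A ranking $\sigma$ puts item $i$ in position $\sigma(i)$.
Its \emph{displacement} is
\begin{align*}
\Delta(\sigma) = \sum_{i = 1}^n |\sigma(i) - i|.
\end{align*}
Two items $i < j$ are \emph{inverted} if $\sigma(j) < \sigma(i)$.
Logarithms are natural, and ``with high probability'' means with probability tending to one as $n \to \infty$.

\paragraph{Outline of the paper.}
Section~\ref{sec:relwork} traces the ideas that we borrow.
Section~\ref{sec:theory} contains the whole proof (Lemma~\ref{lem:radii} and Theorem~\ref{thm:main}), followed by some by-products, and Section~\ref{sec:conclusion} closes with a question.
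Appendix~\ref{app:proofs} proves two refinements on which the main theorem does not depend.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Related Work}
\label{sec:relwork}

\paragraph{Bradley--Terry noise.}
The result that we reprove is Theorem~1 of \citet{maystre2017just}.
We keep three elements of their argument: drawing all outcomes in advance, the one-line estimate~\eqref{eq:error} below (their Lemma~4), and the use of Chebyshev's inequality.
\citet{ailon2008reconciling} showed that, with uniformly random pivots, Quicksort inverts two items with exactly the probability that their direct comparison is an error.
Our proofs do not use this identity.

\paragraph{Imprecise comparisons.}
The closest antecedents of our deterministic lemma concern comparisons that can fail only below a fixed threshold.
\citet{funke2005structural} showed that Quicksort leaves $O(kn)$ inversions if errors occur only between items at most $k$ ranks apart.
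In the model of \citet{ajtai2015sorting}, where the threshold applies to values, \citet[Lemma~18]{acharya2016maximum} showed that Quicksort never inverts two items that differ by more than twice the threshold.
The underlying fact, that any two items are linked through a pivot by at most two comparisons, is therefore not new.
Such two-step paths are also familiar from sorted sequences of kings in tournaments \citep{shen2003searching}.
In the Poisson model, however, a common threshold has to grow like $\log n$, and so it gives only $O(n \log n)$ for the total displacement.
We remove the logarithm by giving each item its own threshold.
Per-item error measures have been used by \citet{bai2023sorting} for a different purpose, that of bounding the number of exact comparisons needed to sort.

\paragraph{Constant error probability.}
When all comparisons fail with the same probability, the inversions left by Quicksort were analyzed by \citet{alonso2004quicksort}.
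In that model, other algorithms achieve total displacement $O(n)$ and maximum displacement $O(\log n)$ \citep{braverman2008noisy, geissmann2018optimal}.
The latter paper uses a bound on the maximum to make distant items independent when bounding the total.
We apply the same device to the radii.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Theoretical Results}
\label{sec:theory}

We first bound the displacement for arbitrary comparison outcomes.
Randomness enters only in Section~\ref{sec:poisson}.

\begin{algorithm}[t]
\caption{Quicksort}
\label{alg:quicksort}
\begin{algorithmic}[1]
\Require set of items $V$
\State \textbf{if} $|V| \le 1$ \textbf{then return} $V$ as a list
\State choose a pivot $p \in V$ \Comment{Uniformly at random, or by any other rule.}
\State $L \gets \{ i \in V : i \prec p \}$, \ $R \gets \{ i \in V : p \prec i \}$
\State \Return $\text{Quicksort}(L)$, followed by $p$, followed by $\text{Quicksort}(R)$
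\end{algorithmic}
\end{algorithm}

Every comparison made by Quicksort \citep{hoare1962quicksort} involves the current pivot, which is then set aside (Algorithm~\ref{alg:quicksort}).
No pair is compared twice, so we may fix one outcome for every pair beforehand and let the algorithm read those that it needs.
The \emph{radius} of item $i$ is
\begin{align*}
r_i = \max \{ |i - j| : \{i, j\} \text{ is an error} \},
\end{align*}
where $\max \varnothing = 0$.
All errors count, whether or not they are read.
The radii therefore do not depend on the pivots.

\begin{lemma}
\label{lem:radii}
For any outcomes and any pivots, the output $\sigma$ of Quicksort satisfies
\begin{align*}
\max_i |\sigma(i) - i| \le 2 \max_i r_i
\qquad \text{and} \qquad
\Delta(\sigma) \le 8 \sum_i r_i.
\end{align*}
\end{lemma}

\begin{proof}
Let $i < j$ be inverted, and let $p$ be the pivot of the last call whose input contains both items.
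This call puts $j$ before $i$, so $j \preceq p \preceq i$.
Either $j \le p$ or $\{j, p\}$ is an error, and in both cases $j - p \le r_j$.
Likewise, $p - i \le r_i$.
Thus every inverted pair satisfies
\begin{align}
\label{eq:pivot}
|i - j| \le r_i + r_j.
\end{align}

Now $\sigma(i) - i$ is the number of larger items inverted with $i$ minus the number of smaller items inverted with $i$.
By~\eqref{eq:pivot}, both numbers lie between $0$ and $2 \max_k r_k$, which gives the first bound.
The same identity shows that $\Delta(\sigma)$ is at most twice the number of inverted pairs.
Charge each such pair to its item of larger radius, breaking ties arbitrarily.
By~\eqref{eq:pivot}, a pair charged to $i$ has length at most $2 r_i$, so at most $4 r_i$ pairs are charged to $i$.
This gives the second bound.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Displacement in the Poisson Model}
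\label{sec:poisson}

In the \emph{Poisson model of rate $\lambda > 0$}, the gaps $x_k = \theta_{k+1} - \theta_k$ are independent exponential variables of rate $\lambda$, and the outcomes follow $\BT(\bm{\theta})$.
To generate them, give each pair its own uniform variable $u_{ij} \in [0, 1]$, independent of everything else, and let
\begin{align}
\label{eq:coins}
\{i, j\} \text{ is an error} \iff u_{ij} < 1 / (1 + e^{|\theta_i - \theta_j|}).
\end{align}
From now on, we write $\mu = \lambda + 1$.

\begin{theorem}
\label{thm:main}
In the Poisson model of rate $\lambda$, the following holds with probability at least $1 - (1 + 135 \log^3 n) / n$.
For every choice of pivots, the output $\sigma$ of Quicksort satisfies
\begin{align}
\Delta(\sigma) &\le 24 \mu^2 n, \label{eq:total} \\
\max_i |\sigma(i) - i| &\le 6 \mu \log n. \label{eq:max}
\end{align}
\end{theorem}

\begin{proof}
Let $q = \Exp{e^{-x_1}} = 1 - 1/\mu$.
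For $i < j$, the difference $\theta_j - \theta_i$ is a sum of $j - i$ independent gaps, so
\begin{align}
\label{eq:error}
\Prob{\{i, j\} \text{ is an error}} \le \Exp{e^{-(\theta_j - \theta_i)}} = q^{j - i} \le e^{-(j - i)/\mu}.
\end{align}

\emph{Maximum displacement.}
Let $\ell = 3 \mu \log n$, and let $A$ be the event that no error is longer than $\ell$.
Each pair longer than $\ell$ is an error with probability at most $n^{-3}$, so $\Prob{A} \ge 1 - 1/n$.
On $A$, all radii are at most $\ell$, and Lemma~\ref{lem:radii} gives~\eqref{eq:max}.

\emph{Total displacement.}
Define $s_i$ like $r_i$, but counting only errors of length at most $\ell$, and let $S = \sum_i s_i$.
Each item belongs to at most two pairs of any given length, so
\begin{align*}
\Exp{s_i} \le \sum_{k \ge 1} 2 k q^k = \frac{2q}{(1 - q)^2} \le 2 \mu^2.
\end{align*}
By~\eqref{eq:coins}, $s_i$ is a function of the gaps and uniform variables attached to pairs of items in the window $[i - \ell, i + \ell]$.
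Hence $s_i$ and $s_j$ are independent if $|i - j| > 2\ell$.
For each $i$, this leaves at most $4\ell + 1 \le 5\ell$ indices $j$, and for these $\Cov{s_i}{s_j} \le \ell^2$ because $0 \le s_i, s_j \le \ell$.
Thus $\Var{S} \le 5 n \ell^3$, and by Chebyshev's inequality, for every $t > 0$,
\begin{align}
\label{eq:chebyshev}
\Prob{S > \Exp{S} + tn} \le \frac{5 \ell^3}{t^2 n} = \frac{135 \mu^3 \log^3 n}{t^2 n}.
\end{align}
Taking $t = \mu^2$, we get $S \le 3 \mu^2 n$ except with probability at most $135 \log^3 n / n$.
On $A$ we have $\sum_i r_i = S$, and Lemma~\ref{lem:radii} gives~\eqref{eq:total}.
\end{proof}

In particular, with high probability, $\Delta(\sigma) = O(\lambda^2 n)$ and $\max_i |\sigma(i) - i| = O(\lambda \log n)$.
This is Theorem~1 of \citet{maystre2017just}.
The explicit thresholds behind their $O(\cdot)$ notation are $50 (\lambda^2 + 1) n$ and $3e (\lambda + 1) \log n$, and those in~\eqref{eq:total} and~\eqref{eq:max} are smaller for every $\lambda > 0$.
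As our probability bound does not involve $\lambda$, the rate may vary arbitrarily with $n$.

\paragraph{Two refinements.}
In their simulations, \citet{maystre2017just} found the total displacement to grow about linearly in $\lambda$.
Above, we bounded the longest error at an item by the sum of the lengths of all its errors.
Using the tail of the radius instead gives linear growth up to a logarithm.

\begin{theorem}
\label{thm:loglambda}
In the Poisson model of rate $\lambda$, with high probability (uniformly in $\lambda$), the output of Quicksort satisfies $\Delta(\sigma) \le 32 n \mu \log(2\mu)$ for every choice of pivots.
\end{theorem}

The original theorem does not state a rate of convergence, but its proof gives a failure probability of $O(1/n)$ for fixed $\lambda$.
We can recover this rate, uniformly in $\lambda$, by adapting the cutoff $\ell$ to each pair of items.

\begin{proposition}
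\label{prop:rate}
The conclusion of Theorem~\ref{thm:main} holds with probability at least $1 - 97/n$.
\end{proposition}

Both statements are proved in Appendix~\ref{app:proofs}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Uniformly Distributed Parameters}
\label{sec:uniform}

\citet[Section~3.2]{maystre2017just} argue informally that their bounds should carry over to independent uniform parameters.
Because radii can only shrink when gaps grow, this is now easy to prove.

\begin{corollary}
Let $\bm{\theta}$ consist of $n$ independent uniform points of $[0, (n+1)/\lambda]$, in increasing order, and let the outcomes follow $\BT(\bm{\theta})$.
Then the displacement bounds of Theorems~\ref{thm:main} and~\ref{thm:loglambda} hold with high probability, with $2\lambda + 1$ in place of $\mu$.
\end{corollary}

\begin{proof}
Let $y_0, \ldots, y_n$ be independent exponential variables of rate $1$, with sum $Y$.
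The $n + 1$ spacings of $n$ independent uniform points of $[0, 1]$ are jointly distributed as $(y_0 / Y, \ldots, y_n / Y)$ \citep[Chapter~V]{devroye1986nonuniform}.
We may therefore take $\theta_{k+1} - \theta_k = (n + 1) y_k / (\lambda Y)$.
By Chebyshev's inequality, $Y \le 2(n + 1)$ with probability at least $1 - 1/(n+1)$.
In that case, the $k$-th gap is at least $y_k / (2\lambda)$ for every $k$, and these lower bounds are the gaps of a Poisson model of rate $2\lambda$.
If both models use the same variables $u_{ij}$ in~\eqref{eq:coins}, each radius in the uniform model is then at most the corresponding radius in the Poisson model.
The claim follows, since both theorems are proved by bounding the radii and applying Lemma~\ref{lem:radii}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
\label{sec:conclusion}

Both displacement bounds for noisy Quicksort come from inequality~\eqref{eq:pivot}.
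Beyond it, the proof of Theorem~\ref{thm:main} uses only that long errors are exponentially rare and that errors in disjoint windows are independent.
Neither the exact logistic form of the noise nor the randomness of the pivots matters.
For uniformly random pivots, the identity of \citet{ailon2008reconciling} and~\eqref{eq:error} give $\Exp{\Delta(\sigma)} \le 2 \lambda n$.
We do not know whether a bound linear in $\lambda$ holds for all choices of pivots at once, that is, whether the logarithm in Theorem~\ref{thm:loglambda} can be removed.

\appendix
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of the Refinements}
\label{app:proofs}

We keep the notation $q$, $A$ and $S$ from the proof of Theorem~\ref{thm:main}.

\subsection{Theorem~\ref{thm:loglambda}}

\begin{proof}
If $\mu \ge \sqrt{n}$, then on $A$ the bound~\eqref{eq:max} already gives $\Delta(\sigma) \le 6 n \mu \log n \le 12 n \mu \log \mu$.
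Suppose now that $\mu < \sqrt{n}$.
By~\eqref{eq:error}, for every real $v \ge 0$ we have $\Prob{r_i > v} \le 2 \sum_{k > v} q^k \le 2 \mu e^{-v/\mu}$.
Therefore,
\begin{align*}
\Exp{s_i} \le \Exp{r_i} \le \int_0^\infty \min \{ 1, 2 \mu e^{-v/\mu} \} \, dv = \mu \log(2\mu) + \mu.
\end{align*}
Apply~\eqref{eq:chebyshev} with $t = \mu$.
Except with probability at most $135 \log^3 n / \sqrt{n}$,
\begin{align*}
S \le n \mu \, [\log(2\mu) + 2] \le 4 n \mu \log(2\mu),
\end{align*}
where we used $2 \le 3 \log 2$.
On $A$, Lemma~\ref{lem:radii} gives $\Delta(\sigma) \le 8 S$, as required.
\end{proof}

\subsection{Proposition~\ref{prop:rate}}

\begin{proof}
Fix $i \ne j$ and let $h = |i - j| / 2$.
Define $r_i'$ and $r_j'$ like $r_i$ and $r_j$, but counting only errors of length at most $h$.
No pair of items lies in both $[i - h, i + h]$ and $[j - h, j + h]$, so $r_i'$ and $r_j'$ are independent, and $\Exp{r_i' r_j'} \le \Exp{r_i} \Exp{r_j}$.
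If $r_i$ and $r_j$ are both at most $h$, then $r_i r_j = r_i' r_j'$.
Otherwise, the larger of the two exceeds $h$, and its square is at least $r_i r_j$.
Hence
\begin{align*}
\Cov{r_i}{r_j} \le \Exp{r_i^2 \, \Indic{|i - j| < 2 r_i}} + \Exp{r_j^2 \, \Indic{|i - j| < 2 r_j}},
\end{align*}
and this also holds trivially for $i = j$.
For each $i$, at most $4 r_i$ indices $j$ satisfy $|i - j| < 2 r_i$.
Summing over $i$ and $j$, and using~\eqref{eq:error},
\begin{align*}
\Var{\sum_i r_i} \le 8 \sum_i \Exp{r_i^3} \le 16 n \sum_{k \ge 1} k^3 q^k
= 16 n \, \frac{q (1 + 4q + q^2)}{(1 - q)^4} \le 96 \mu^4 n.
\end{align*}
As $\Exp{r_i} \le \sum_{k \ge 1} 2 k q^k \le 2 \mu^2$, Chebyshev's inequality gives $\sum_i r_i \le 3 \mu^2 n$ except with probability at most $96/n$.
By Lemma~\ref{lem:radii}, this implies~\eqref{eq:total}.
The bound~\eqref{eq:max} holds on $A$, which fails with probability at most $1/n$.
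\end{proof}

\end{document}
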